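\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{B.\arabic{Lemma}}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{0}}

\title{Exact Stability Conditions for Negative-Binomial\\ Discrete Hawkes Processes with Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Hawkes processes describe counts whose conditional mean is raised or lowered by earlier counts. For negative-binomial observations and a signed kernel of arbitrary finite memory, Brisley, Ross and Paulin proved geometric ergodicity when the positive part of the kernel has mass below one. We show that overdispersion and inhibition together can remove every restriction on this mass. For kernels without zero entries, we prove that a sign pattern is stable for all magnitudes of the coefficients if and only if it ends in a run of negative lags that is strictly longer than every other such run. The process is then uniformly ergodic. More generally, we classify every kernel without zero entries. Uniform ergodicity is equivalent to a deterministic convolution condition that involves neither the dispersion nor the scale of the kernel. The process is geometrically ergodic, null recurrent or transient according as a Lyapunov exponent is negative, zero or positive, and we determine which stationary moments are finite. For all kernels, we give a necessary and sufficient condition for the weighted convergence bound of the earlier theorem. One consequence is that stronger inhibition can turn a uniformly ergodic process into a transient one.
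\end{abstract}

\section{Introduction}

Hawkes processes \citep{hawkes1971} model event streams in which each event changes the rate of later ones. Their discrete-time versions apply to binned data, such as weekly disease notifications or daily incident counts. Two features are often needed in these applications: counts that vary more than a Poisson law allows, and a lag response that may be negative at some lags. It is then important to know which lag responses give a stable process.

The standard conditions bound the kernel by its absolute value \citep{bremaud1996} or by its positive part. For the softplus count autoregressions of \citet{weiss2022}, a positive-part condition for the negative-binomial model of order \((1,1)\) was given by \citet{andrews2025}. For arbitrary finite memory, \citet[Theorem~2.1]{costa2024} proved geometric ergodicity of the rectified Poisson model when the positive mass \(R_+\) of the kernel is less than one. \citet{brisley2025} proved the same for negative-binomial counts with a softplus link. They impose \(R_+<1\) during fitting, and report that the constraint is active on four of their five data sets.

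Exact results that use inhibition concern short memories. \citet{costa2023} found the stability region of the Poisson model with two lags, apart from its boundary, and \citet{costa2024} obtained partial results for three. \citet{lu2026} gave a necessary and sufficient condition for invertible softplus models of order \((1,1)\) whose conditional variance is proportional to the mean, which excludes a negative binomial of fixed size. In these results a large excitation has to be offset by a sufficiently large inhibition. For signed networks in continuous time, \citet{baeumer2026} showed that stationarity is undecidable.

A fixed negative-binomial size makes the noise multiplicative at large counts, as it is in volatility models. There, stability is governed by a Lyapunov exponent \citep{nelson1990}, which for threshold models is computed from a homogeneous limit of the recursion \citep{cline2004}. We borrow this idea. The limit in our setting is degenerate, however. Its values are exactly zero whenever inhibition prevails, and it may vanish altogether in finite time.

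In this paper, we show that this degeneracy is itself a source of stability, and we use it to classify the model of \citet{brisley2025} at every memory length. For a large class of kernels, a short stretch of suitably sized counts lets the inhibitory lags end an outbreak. The probability of such a stretch does not decrease to zero with the size of the outbreak, so the process is uniformly ergodic whatever the value of \(R_+\). Among kernels without zero entries, we characterize those with this property, identify the sign patterns that force it, and classify all the others, including the critical ones.

Section~\ref{sec:background} recalls the model and the known theorem, and Section~\ref{sec:limit} introduces the large-count limit. Section~\ref{sec:stability} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendices.

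\section{Discrete Hawkes Background}\label{sec:background}

Fix a memory length \(D\ge1\), a kernel \(f\in\mathbb{R}^D\), a baseline \(b\in\mathbb{R}\), and a size \(\kappa\in(0,\infty)\). Given the history \(\mathcal H(t-1)\), the count at time \(t\) is negative binomial with size \(\kappa\) and mean \(\lambda(t)\):
\begin{equation}\label{eq:model}
N(t)\mid\mathcal H(t-1)\sim\mathrm{NB}\{\lambda(t),\kappa\},\qquad
\lambda(t)=h_s\{b+\tilde L(t)\},\qquad
\tilde L(t)=\sum_{d=1}^Df(d)N(t-d).
\end{equation}
Here \(h_s(x)=s\log(1+e^{x/s})+\epsilon\), with \(s>0\) and \(\epsilon\ge0\). The \emph{count chain} \(X(t)=(N(t),\dots,N(t-D+1))\) is a Markov chain on \(\mathbb{N}_0^D\). Its transition kernel satisfies \(P^n(x,x')>0\) for all \(x,x'\) and \(n\ge D\), so it is irreducible and aperiodic.

Write \(|x|=\max_d|x_d|\), \(V_p(x)=1+|x|^p\), and \(\|\nu\|_V=\sup_{|g|\le V}|\nu(g)|\). The chain is \emph{\(V\)-geometrically ergodic} if it has a stationary law \(\pi\) with \(\pi(V)<\infty\) and, for some \(C<\infty\) and \(\varrho<1\),
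\begin{equation}\label{eq:geo}
\|P^n(x,\cdot)-\pi\|_V\le C\varrho^{\,n}V(x)\qquad\text{for all }x\text{ and }n.
\end{equation}
It is \emph{uniformly ergodic} if this holds with \(V\equiv1\), so that the bound does not depend on the initial window.

The theorem of \citet{brisley2025} assumes \(R_+:=\sum_df(d)_+<1\). It gives~\eqref{eq:geo} for a linear function \(V\) comparable to \(V_1\), together with an explicit bound on the stationary mean.

We call \(f\) \emph{nonvanishing} if \(f(d)\ne0\) for \(1\le d\le D\). Trailing zeros can be removed by reducing \(D\). A kernel drawn from a nondegenerate Gaussian prior, such as that of \citet{brisley2025}, is nonvanishing almost surely.

\section{The Large-Count Model}\label{sec:limit}

Let \(\xi_t\) be independent gamma variables with shape \(\kappa\) and mean one, and let \(\Pi_t\) be independent unit-rate Poisson processes, independent of the \(\xi_t\). The counts can be generated as \(N(t)=\Pi_t\{\xi_t\lambda(t)\}\). At large counts the baseline and the Poisson fluctuations become negligible, but \(\xi_t\) does not. This leads to the \emph{limit chain} \(W(t)=(Y(t),\dots,Y(t-D+1))\) on \([0,\infty)^D\), defined by
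\begin{equation}\label{eq:limit}
Y(t)=\xi_t\,L(t)_+,\qquad L(t)=\sum_{d=1}^Df(d)Y(t-d).
\end{equation}
Multiplying \(W(0)\) by a positive constant multiplies the whole path by that constant. The state \(\bz\) is absorbing, and we say that the chain \emph{dies} when it reaches \(\bz\).

\paragraph{Growth rates.}
Let \(\be=(1,0,\dots,0)\) be the window containing a single impulse. We define
\[
\gamma=\lim_{t\to\infty}\frac1t\log|W(t)|\qquad\text{for }W(0)=\be,
\]
the existence of the limit being part of Theorem~\ref{thm:class}. For \(p>0\) we also define
\[
M_n(p)=\sup_{|y|=1}\E_y|W(n)|^p,\qquad \rho(p)=\lim_{n\to\infty}M_n(p)^{1/n}=\inf_{n\ge1}M_n(p)^{1/n}.
\]
This limit exists because \(M_n(p)\) is submultiplicative in \(n\). Both rates depend only on \(f\) and \(\kappa\).

\paragraph{Quenching kernels.}
When \(L(t)>0\), the noise can place \(Y(t)\) anywhere in \((0,\infty)\). Whether an impulse can die is therefore a deterministic question. Write \((f*w)_t=\sum_{d=1}^Df(d)w_{t-d}\).

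\begin{Definition}\label{def:quench}
A nonvanishing kernel \(f\) is \emph{quenching} if there are an integer \(m\ge0\) and a nonnegative sequence \((w_t)_{t\in\mathbb Z}\), zero outside \([0,m]\) and with \(w_0=1\) and \(w_m>0\), such that for \(1\le t\le m+D\),
\[
(f*w)_t>0\ \text{ if }w_t>0,\qquad (f*w)_t<0\ \text{ if }w_t=0.
\]
We call \(w\) a \emph{witness}.
\end{Definition}

Once the support of \(w\) is chosen, this is a finite system of linear inequalities. The quenching kernels form an open set that is invariant under \(f\mapsto\mu f\) for \(\mu>0\).

\section{Stability of the Count Process}\label{sec:stability}

All statements in this section concern model~\eqref{eq:model}, for arbitrary \(D\), \(b\), \(s\), \(\epsilon\) and \(\kappa\in(0,\infty)\).

\subsection{Recurrence and Ergodicity}

\begin{Theorem}[classification]\label{thm:class}
Let \(f\) be nonvanishing. The limit \(\gamma\) exists almost surely and is a constant in \([-\infty,\infty)\), and:
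\begin{enumerate}
\item[(i)] (Uniform ergodicity.) The count chain is uniformly ergodic if and only if \(f\) is quenching, and this holds if and only if \(\gamma=-\infty\).
\item[(ii)] (Geometric ergodicity.) If \(\gamma<0\), the chain is \(V_p\)-geometrically ergodic for some \(p>0\).
\item[(iii)] (Critical case.) If \(\gamma=0\), the chain is null recurrent.
\item[(iv)] (Transience.) If \(\gamma>0\), the chain is transient.
\item[(v)] (Large kernels.) If \(f\) is not quenching, the chain with kernel \(\mu f\) is transient for all sufficiently large \(\mu\).
\end{enumerate}
\end{Theorem}

Thus a stationary law exists exactly when \(\gamma<0\). The mechanism behind part~(i) also works for a baseline that varies in time.

\begin{Proposition}[seasonal baselines]\label{prop:seasonal}
Let \(f\) be quenching, and replace \(b\) by a bounded deterministic sequence \(b(t)\). Then the laws of \(X(t)\) under any two initial windows are within total variation distance \(C\varrho^{\,t}\), where \(C<\infty\) and \(\varrho<1\) do not depend on the windows.
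\end{Proposition}

\subsection{Conditions on the Signs}

For linear differential systems, \citet{quirk1965} asked which sign patterns guarantee stability regardless of magnitudes. For the count chain this question has a complete answer. An \emph{inhibitory run} is a maximal set of consecutive lags with negative sign.

\begin{Theorem}[sign stability]\label{thm:sign}
For a sign pattern in \(\{+,-\}^D\), the following are equivalent.
\begin{enumerate}
\item[(i)] The count chain is recurrent for every kernel with this pattern.
\item[(ii)] The count chain is uniformly ergodic for every kernel with this pattern.
\item[(iii)] Lag \(D\) is negative, and its inhibitory run is strictly longer than every other inhibitory run.
\end{enumerate}
\end{Theorem}

In particular, every kernel that is first positive and then negative gives a uniformly ergodic chain. When (iii) fails, quenching may depend on the magnitudes, and weak inhibition can be enough.

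\begin{Proposition}[weak inhibition]\label{prop:weak}
Let \(f\) be nonvanishing with \(f(D)<0\), and suppose that \(\cE=\{d:f(d)>0\}\) has greatest common divisor one. If \(\sum_{d\notin\cE}|f(d)|<\min_{d\in\cE}f(d)\), then \(f\) is quenching.
\end{Proposition}

\subsection{Weighted Convergence and Moments}

\begin{Theorem}[moment criterion]\label{thm:moment}
Let \(p>0\).
\begin{enumerate}
\item[(i)] (Weighted convergence.) For every \(f\in\mathbb R^D\), the count chain is \(V_p\)-geometrically ergodic if and only if \(\rho(p)<1\).
\item[(ii)] (Stationary moments.) For nonvanishing \(f\), there is a stationary law with \(\E_\pi\{N(t)^p\}<\infty\) if and only if \(\rho(p)<1\).
\end{enumerate}
\end{Theorem}

Part~(i) is a fluid-limit argument of the kind used by \citet{dai1995}. With \(p=1\), it identifies the kernels for which the convergence bound of \citet{brisley2025} is true. Their hypothesis is a special case. Indeed \(\E Y(t)\le\sum_df(d)_+\E Y(t-d)\), so \(R_+<1\) gives \(\E Y(t)\le R_+^{\lceil t/D\rceil}|W(0)|\) for \(t\ge1\), and hence \(\rho(1)\le R_+^{1/D}<1\).

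\section{Examples}\label{sec:examples}

\paragraph{Two lags.}
Let \(f=(a,-c)\) with \(a\ge2\) and \(c>0\). By Theorem~\ref{thm:sign} the count chain is always uniformly ergodic. The rectified Poisson model with the same kernel and a positive baseline is transient when \(c<a^2/4\) \citep{costa2023}. The stability region for finite \(\kappa\) therefore does not approach the Poisson region as \(\kappa\to\infty\).

The magnitudes still determine the moments. From a window of norm one we have \(Y(2)\le\xi_2(a^2\xi_1-c)_+\) and \(Y(3)\le a\xi_3Y(2)\). Hence \(M_3(1)\le(1+a)\E(a^2\xi_1-c)_+\), and the chain is \(V_1\)-geometrically ergodic for large \(c\). If instead \(c=1\) and \(W(0)=\be\), then \(Y(n)\ge(a-1)^n\) whenever \(\xi_1,\dots,\xi_n\ge1\). So \(\rho(1)\ge(a-1)\Pr(\xi_1\ge1)\), and for large \(a\) the chain is uniformly ergodic with infinite stationary mean.

\paragraph{Inhibition that is never felt.}
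For the pattern \((-,+,-)\), the limit chain started from \(\be\) vanishes at odd times and satisfies \(Y(t)=\xi_tf(2)Y(t-2)\) at even times. Thus \(2\gamma=\log f(2)+\E\log\xi_1\). Geometric ergodicity, null recurrence and transience all occur as \(f(2)\) varies, and \(f(1)\) and \(f(3)\) have no effect on the threshold.

\paragraph{Destabilizing inhibition.}
Let \(f=\mu(-a,1,1,-a)\). If \(0<a<1/2\), Proposition~\ref{prop:weak} gives uniform ergodicity for every \(\mu>0\). Now let \(a\ge2\) and suppose that \(w\) is a witness. The inequalities \((f*w)_{m+3}<0\) and \((f*w)_{m+2}<0\) force \(w_{m-1}>0\) and \(w_{m-2}>0\). Hence
\[
0<\sum_{t=m-2}^m(f*w)_t=\sum_j\{f(j)+f(j-1)+f(j-2)\}\,w_{m-j},
\]
where \(f\) is extended by zero. Every coefficient on the right is nonpositive, so no witness exists. By Theorem~\ref{thm:class}(v), for large \(\mu\) the change from \(a=1/4\) to \(a=2\) turns a uniformly ergodic chain into a transient one, with the excitation held fixed.

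\section{Conclusion}\label{sec:conclusion}

For negative-binomial discrete Hawkes processes with a nonvanishing kernel, we have replaced the sufficient condition \(R_+<1\) by exact conditions for recurrence, geometric ergodicity, uniform ergodicity and finite moments. The positions of the inhibitory lags can guarantee stability by themselves. A sign constraint is thus an alternative to a cap on the excitatory mass when ergodicity is the aim, while a finite stationary mean requires \(\rho(1)<1\).

For kernels with zeros before their last nonzero lag, we prove only Theorem~\ref{thm:moment}(i). We have no general closed form for \(\gamma\) or \(\rho(p)\), no bound on the length of a shortest witness, and no explicit convergence constants. Those constants can be expected to deteriorate for large \(\kappa\) when the Poisson model is unstable.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

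\begin{center}
{\Large Supplementary Material}
\end{center}

Appendix~A contains the deterministic arguments about signs. Appendix~B collects the probabilistic lemmas, and Appendix~C uses them to prove Theorems~\ref{thm:class} and~\ref{thm:moment} and Proposition~\ref{prop:seasonal}. Appendices~B and~C do not depend on Appendix~A.

\section*{Appendix A: Proofs of the sign conditions}

Intervals in this appendix are sets of integers. A time \(t\) is \emph{active} if \(w_t>0\). We write \(\cE\) for the set of positive lags, \(q=\max(\cE\cup\{0\})\), and \(r=D-q\) for the length of the final inhibitory run.

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Clearly (ii) implies (i). By Theorem~\ref{thm:class}(i) and (v), it suffices to show that (iii) makes every kernel with the pattern quenching, and that some kernel with the pattern is not quenching when (iii) fails.

\emph{Step 1 (a witness under (iii)).}
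Put \(w_t=\eta^t\) for \(t\in\cE\cup\{0\}\) and \(w_t=0\) otherwise, so that \(m=q\). For small \(\eta>0\), the sign of \((f*w)_t\) is that of \(f(t-v)\), where \(v\) is the earliest active time in \([t-D,t-1]\). For \(1\le t\le D\) we have \(v=0\), and the sign is the required one. For \(D<t\le q+D\), the lags in \([t-D,v-1]\) are negative and precede \(q\), so there are at most \(r-1\) of them. Thus \(t-v\ge D-r+1=q+1\), and \(f(t-v)<0\) as required.

\emph{Step 2 (a kernel when (iii) fails).}
If \(r=0\), then \((f*w)_{m+D}=f(D)w_m>0\) rules out every witness. Otherwise there is an interval \(J\subset[1,q-1]\) of \(r\) negative lags. Let \(K=2D\) and set
\[
f(d)=-1\quad(d\notin\cE),\qquad f(q)=D,\qquad f(d)=K^{-2D-1}\quad(d\in\cE,\ d\ne q).
\]
Suppose that \(w\) is a witness for this kernel.

\emph{Step 3 (the final cluster).}
Let \(t_0\) be the largest active time such that \(w=0\) on \([t_0-r,t_0-1]\). It exists because time \(0\) qualifies. By maximality,
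\begin{equation}\label{eq:dense}
\text{every interval of \(r\) integers inside \([t_0,m]\) contains an active time.}
\end{equation}
Let \(t^*\) maximize \(w\) on \([t_0,m]\). The sum \((f*w)_{t^*+q}\) involves only times \(t\ge t_0-r\), at which \(w_t\le w_{t^*}\). It is therefore at least \(Dw_{t^*}-(D-1)w_{t^*}>0\). Hence \(t^*+q\) is active, and \(t_0\le t^*\le m-q\).

\emph{Step 4 (a weighted maximum).}
Define
\[
\phi(t)=K^{D+t-t_0}\quad(t_0-q\le t<t_0),\qquad \phi(t)=K^{t_0-t}\quad(t\ge t_0),
\]
and note that \(\phi\ge K\) on the first range. Let \(v\) maximize \(\phi(t)w_t\) over \(t\ge t_0-q\), so that \(w_v>0\). We claim that there is an active \(u\) with
\begin{equation}\label{eq:u}
t_0<u\le v+D,\qquad f(u-v)=-1,\qquad \phi(u-q)\ge K\phi(v).
\end{equation}
If \(v\ge t_0\), then \(v\le t^*\), since \(\phi\) is strictly decreasing on \([t_0,\infty)\). So \(v+J\subset[t_0+1,m]\), and~\eqref{eq:dense} gives an active \(u\in v+J\). As \(t_0-q<u-q<v\), property~\eqref{eq:u} follows. If \(v<t_0\), then \(t_0-q\le v\le t_0-r-1\). So \([v+q+1,v+D]\subset[t_0+1,m]\), and this interval contains an active \(u\). Now \(v<u-q<t_0\), and~\eqref{eq:u} follows again.

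\emph{Step 5 (conclusion).}
The choice of \(v\) and~\eqref{eq:u} give \(w_{u-q}\le w_v/K\). For \(d<q\) we have \(t_0-q\le u-d\le v+D\), so \(\phi(v)/\phi(u-d)\le K^{2D}\) and \(w_{u-d}\le K^{2D}w_v\). Keeping only the negative term at lag \(u-v\),
\[
(f*w)_u\le w_v\Bigl(-1+\frac DK+D\,K^{-2D-1}K^{2D}\Bigr)=0.
\]
This is impossible, because \(u\ge1\) is active.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Let \(\mathcal S\) be the set of nonnegative integer combinations of elements of \(\cE\). It contains all large integers, so we can choose \(n\) with \([n-D,n]\subset\mathcal S\). Put \(w_t=\mathbf 1\{t\in\mathcal S\}\) for \(t\le n\), \(w_{n+j}=\eta^j\) for \(1\le j\le q\), and \(m=n+q\), where \(0<\eta<1\).

If \(t\ge1\) is active, then \(w_{t-d}=1\) for some \(d\in\cE\). Since \(w\le1\), the hypothesis gives \((f*w)_t>0\). If \(1\le t\le n\) is inactive, no positive lag contributes, while \([t-D,t-1]\) contains a nonnegative multiple of \(q\). So \((f*w)_t<0\). For \(n+q<t\le n+D\), the sum \((f*w)_t\) tends to \(\sum_{d\ge t-n}f(d)<0\) as \(\eta\to0\). For \(n+D<t\le m+D\), its leading term is \(f(D)\eta^{t-D-n}<0\). Thus \(w\) is a witness for small \(\eta\).
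\end{proof}

\section*{Appendix B: Estimates for the count and limit chains}

Write \(F=\sum_d|f(d)|\), \(f_*=\min_d|f(d)|\), and \(\Lambda_t=1+F\xi_t\), so that \(|W(t)|\le\Lambda_t|W(t-1)|\). Let \(\cF_t=\sigma(\xi_1,\dots,\xi_t)\), trivial for \(t\le0\). The constants \(c>0\) and \(C<\infty\) may change from line to line and never depend on the initial window. The link and the baseline enter the estimates only through \(\lambda(t)>0\) and
\begin{equation}\label{eq:envelope}
|\lambda(t)-\tilde L(t)_+|\le c_h:=|b|+s\log2+\epsilon.
\end{equation}
Two consequences are used repeatedly. First, \(\Pr\{\tilde L(t)\le0,\ N(t)>K\}\le c_h/K\) by Markov's inequality. Second, for each bounded set of windows and each fixed \(n\ge D\), the probability that \(X(n)=\bz\) is bounded below, because a zero count has conditional probability \((1+\lambda(t)/\kappa)^{-\kappa}\).

\begin{Lemma}[finite horizon]\label{lem:finite}
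Let \(f\in\mathbb R^D\), \(n\ge1\) and \(p\ge1\). Drive \(X\) from \(x\) and \(W\) from \(y\) with the same \(\xi_t\). Then
\[
\bigl\{\E|X(n)-W(n)|^p\bigr\}^{1/p}\le C_{n,p}\bigl(|x-y|+1+|x|^{1/2}\bigr).
\]
\end{Lemma}

\begin{proof}
By~\eqref{eq:envelope},
\[
|N(t)-Y(t)|\le|\Pi_t\{\xi_t\lambda(t)\}-\xi_t\lambda(t)|+\xi_t\{c_h+F|X(t-1)-W(t-1)|\}.
\]
A Poisson variable with mean \(z\) is within \(C(1+z^{1/2})\) of \(z\) in \(L^p\), and \(\xi_t\) is independent of the past and has all positive moments. Induction first shows that \(|X(t)|\) has \(L^p\) norm at most \(C(1+|x|)\) for \(t\le n\). The first term on the right therefore has norm at most \(C(1+|x|^{1/2})\), and a second induction gives the claim.
\end{proof}

For the rest of this appendix \(f\) is nonvanishing. For \(0<\eta<1\) define the cone
\[
G_\eta=\{y\in[0,\infty)^D:\ y_d\le\eta y_1\text{ for }2\le d\le D\},
\]
which contains \(\bz\). Put \(\eta_0=f_*/(2F)\) and \(G=G_{\eta_0}\).

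\begin{Lemma}[cancellation is rare]\label{lem:cancel}
For \(t>D\) and \(0<\delta\le1/2\),
\begin{align}
\Pr\bigl\{|L(t)|<\tfrac12\delta^Df_*|W(t-1)|\ \big|\ \cF_{t-D-1}\bigr\}&\le C\delta,\label{eq:cancelW}\\
\Pr\bigl\{|\tilde L(t)|<\delta^Df_*|X(t-1)|-2D\bigr\}&\le C\delta.\label{eq:cancelX}
\end{align}
If \(W(0)\in G\), then~\eqref{eq:cancelW} holds for all \(t\ge1\). Its constant depends only on \(\kappa\) and \(D\).
\end{Lemma}

\begin{proof}
For real \(A,B\) and \(z\ge0\), the inequality
\begin{equation}\label{eq:bad}
|A+Bz|<\delta(|A|+|B|z)
\end{equation}
requires \(AB<0\), and it confines \(z|B/A|\) to the interval \(\bigl(\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}\bigr)\). Since \(\log\xi_1\) has a bounded density, \eqref{eq:bad} has probability at most \(C\delta\) when \(z=\xi_1\), uniformly in \(A\) and \(B\).

Let \(A_d=\sum_{j=d}^Df(j)Y(t-j)\), with \(A_{D+1}=0\). Then \(A_d=A_{d+1}+f(d)L(t-d)_+\,\xi_{t-d}\), where \(A_{d+1}\) and \(L(t-d)\) are \(\cF_{t-d-1}\)-measurable. Outside an event of conditional probability \(CD\delta\), we thus have
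\[
|A_d|\ge\delta\{|A_{d+1}|+|f(d)|Y(t-d)\}\qquad\text{for }d=1,\dots,D.
\]
Iterating gives \(|L(t)|=|A_1|\ge\delta^Df_*|W(t-1)|\). If \(W(0)\in G\) and \(t\le D\), then \(|A_t|\ge(f_*-F\eta_0)Y(0)=\frac12f_*|W(0)|\), and we iterate over \(d<t\) only. This proves~\eqref{eq:cancelW}.

For the counts, let \(g_\lambda\) be the density of \(\lambda\xi_1\). We have \(zg_\lambda(z)\le C\) for all \(z\) and \(\lambda\). So for \(N\sim\mathrm{NB}\{\lambda,\kappa\}\) and \(k\ge1\),
\[
\Pr(N=k)=\int_0^\infty\frac{e^{-z}z^k}{k!}\,g_\lambda(z)\,dz\le\frac Ck.
\]
If \(|A|\ge1/\delta\) and \(|B|\le F\), summing over the interval above shows that~\eqref{eq:bad} with \(z=N\) has probability at most \(C(\delta+|B/A|)\le C\delta\). If \(|A|<1/\delta\), then \(|A+BN|\ge\delta(|B|N-|A|)\ge\delta(|A|+|B|N)-2\) surely. The same iteration, with a loss of at most \(2\) at each step, gives~\eqref{eq:cancelX}.
\end{proof}

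To measure the irregularity of a step, set \(\Gamma_t=1\) if \(W(t-1)=\bz\), and otherwise
\[
\Gamma_t=\frac{F|W(t-1)|}{|L(t)|}\times
\begin{cases}\max(\xi_t,1/\xi_t),&L(t)>0,\\ 1,&L(t)\le0.\end{cases}
\]
Then \(\Gamma_t\in[1,\infty]\) is a scale-invariant function of \(Y(t-D),\dots,Y(t)\), and
\begin{equation}\label{eq:step}
F|W(t-1)|/\Gamma_t\le Y(t)\le F|W(t-1)|\,\Gamma_t\qquad\text{whenever }Y(t)>0.
\end{equation}
Let \(\theta_0=\frac14\min(\kappa,1/D)\). By~\eqref{eq:cancelW} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Gamma}
\E\bigl(\Gamma_t^{\theta_0}\mid\cF_{t-D-1}\bigr)\le C
\end{equation}
for \(t>D\), and for all \(t\ge1\) if \(W(0)\in G\). This constant depends only on \(\kappa\), \(D\) and \(F/f_*\).

\begin{Lemma}[return to an impulse]\label{lem:reset}
For each \(\eta\in(0,1)\) there is \(c>0\) such that, from every initial window, each of the chains \(W\) and \(X\) visits \(G_\eta\) by time \(3D\) with probability at least \(c\).
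\end{Lemma}

\begin{proof}
By~\eqref{eq:cancelW} there is \(\beta>0\) such that, with probability at least \(1/2\), \(|L(t)|\ge\beta|W(t-1)|\) for all \(D<t\le2D\). On this event, either \(W(2D)=\bz\), or \(L(t)\ge\beta|W(t-1)|\) for one of these \(t\). At the first such \(t\), the event \(\xi_t\ge1/(\beta\eta)\) has a fixed positive conditional probability, and it places \(W(t)\) in \(G_\eta\).

For \(X\), use~\eqref{eq:cancelX} and Markov's inequality to choose \(\beta>0\) and then \(K\ge\max(4,2c_h/\beta)\) so that, with probability at least \(1/2\), the following hold for all \(D<t\le2D\). If \(|X(t-1)|>K\), then \(|\tilde L(t)|\ge\beta|X(t-1)|\). If \(\tilde L(t)\le0\), then \(N(t)\le K\). On this event the chain reaches, by time \(2D\), a window \(x\) with either \(|x|\le K\), or \(|x|>K\) and \(\sum_df(d)x_d\ge\beta|x|\).

From a window of the first kind it moves to \(\bz\) in \(D\) steps with probability bounded below. From a window of the second kind, \(\lambda\ge\beta|x|/2\). If the next gamma variable exceeds \(4/(\beta\eta)\), the Poisson mean is at least \(2|x|/\eta\ge8\). By Chebyshev's inequality the next count is then at least \(|x|/\eta\) with probability at least \(1/2\), which gives a window in \(G_\eta\).
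\end{proof}

\begin{Lemma}[quenching]\label{lem:quench}
If \(f\) is not quenching, the limit chain started from \(\be\) almost surely never dies. If \(f\) is quenching, there are \(n_0\) and \(c>0\) such that \(\Pr_y\{W(n_0)=\bz\}\ge c\) and \(\Pr_x\{X(n_0)=\bz\}\ge c\) for all \(y\) and \(x\).
\end{Lemma}

\begin{proof}
Start \(W\) from \(\be\). By~\eqref{eq:cancelW}, almost surely \(L(t)\ne0\) whenever \(W(t-1)\ne\bz\). A path with this property that dies is a witness, which proves the first claim.

Now let \(w\) be a witness. The values \(\xi_t=w_t/(f*w)_t\) when \(w_t>0\), and \(\xi_t=1\) otherwise, produce \(Y(t)=w_t\) for \(t\le m+D\). The path is continuous in the \(\xi_t\), whose density is positive. So there are \(\beta,p_0>0\) such that, with probability at least \(3p_0\), \(L(t)\le-\beta\) for all \(m<t\le m+D\).

Two limit chains with the same noise and initial distance \(\eta\) are within \(\eta\Lambda_1\cdots\Lambda_t\) of each other at time \(t\). By scaling, if \(\eta\) is small, the limit chain started anywhere in \(G_\eta\) dies by time \(m+D\) with probability at least \(2p_0\).

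For \(x\in G_\eta\) with \(x_1=u\ge1\), Lemma~\ref{lem:finite} gives \(\E|X(t)/u-W(t)|\le C(\eta+u^{-1/2})\) for \(t\le m+D\), where \(W(0)=\be\). If \(\eta\) is small and \(u\) is large, then with probability at least \(2p_0\) we have \(\tilde L(t)\le0\) for all \(m<t\le m+D\). Hence \(|X(m+D)|\le Dc_h/p_0\) with probability at least \(p_0\). From this bounded set, and from the finitely many remaining count windows in \(G_\eta\), the chain reaches \(\bz\) and stays there for any fixed number of steps with probability bounded below. Lemma~\ref{lem:reset} and the strong Markov property complete the proof for both chains.
\end{proof}

The next lemma uses the splitting construction of \citet{athreya1978} and \citet{nummelin1978}.

\begin{Lemma}[regeneration]\label{lem:regen}
Suppose that \(f\) is not quenching. The limit chain can be constructed together with random times \(T_0,T_1,\dots\) that have the following properties.
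\begin{enumerate}
\item[(i)] The minimum of \(T_0\) and the time of death has an exponential tail, uniformly in \(W(0)\). If \(W(0)\in G\setminus\{\bz\}\), then \(\Pr(T_0=0)=c_1\), a positive constant.
\item[(ii)] Given \(T_0<\infty\), the chain never dies, and \(T_0<T_1<\cdots\) are finite. The cycles
\[
\bigl(Y(T_{k-1}+j)/Y(T_{k-1})\bigr)_{1\le j\le T_k-T_{k-1}},\qquad k\ge1,
\]
are i.i.d., are independent of the path up to \(T_0\), and have a law that does not depend on \(W(0)\). Moreover \(|W(T_k)|=Y(T_k)\).
\item[(iii)] There is a function \(H_k\) of the \(k\)th cycle, with \(\E e^{\theta H_k}<\infty\) for some \(\theta>0\), such that
\[
T_k-T_{k-1}\le H_k,\qquad \log\Gamma_t\le H_k,\qquad \Bigl|\log\frac{|W(t)|}{Y(T_{k-1})}\Bigr|\le H_k\qquad(T_{k-1}<t\le T_k).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1 (minorization).}
Let \(\nu\) be the uniform law on the blocks \((Y(1),\dots,Y(D))\) with \(Y(t)\in[\eta_0/2,\eta_0]\) when \(f(t)>0\) and \(Y(t)=0\) when \(f(t)<0\). Suppose that \(W(0)\in G\) and \(Y(0)=1\). Along any such block, \(|L(t)-f(t)|\le F\eta_0=f_*/2\). The zeros are therefore forced, and the conditional densities of the positive entries are bounded below. So the law of the first \(D\) values dominates \(c_1\nu\) for a constant \(c_1\in(0,1)\). Along these blocks \(\Gamma_t\) is bounded by a constant.

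\emph{Step 2 (splitting).}
Whenever \(W(t)\in G\setminus\{\bz\}\) and no block is in progress, toss a coin with success probability \(c_1\) and generate the next \(D\) values as a block. On success the block is \(Y(t)\) times an independent draw from \(\nu\). On failure it is drawn from the residual law. This leaves the law of the path unchanged. Let \(T_0,T_1,\dots\) be the times of the successful tosses.

By Lemma~\ref{lem:reset}, from any time at which no block is in progress, death or a success occurs within \(3D\) steps with probability at least \(cc_1\). Blocks last \(D\) steps, so this gives (i). A successful block fills the whole window. By scaling, the normalized future after a success is therefore independent of the past and has a fixed law. Under this law death has probability zero, because the chain from \(\be\) never dies and has \(T_0=0\) with probability \(c_1\). This proves (ii), and shows that \(T_1-T_0\) has an exponential tail.

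\emph{Step 3 (cycle bounds).}
Let \(C_1=\max(F,1/F)\). While the chain is alive, its latest positive value lies in the window. Applying~\eqref{eq:step} at the successive positive values gives
\[
\Bigl|\log\frac{|W(t)|}{Y(T_{k-1})}\Bigr|\le\sum_{T_{k-1}<i\le t}\log(C_1\Gamma_i).
\]
By the last sentence of Step~1, the three inequalities in (iii) hold for
\[
H_k=C_2(T_k-T_{k-1})+\sum_{T_{k-1}+D<i\le T_k}\log\Gamma_i
\]
with a large constant \(C_2\). This is a function of the \(k\)th cycle.

To bound its moments, start from \(\be\) and put \(\bar H_n=C_2n+\sum_{i\le n}\log\Gamma_i\). Split the sum into residue classes modulo \(D+1\), apply H\"older's inequality across the classes, and apply~\eqref{eq:Gamma} successively within each class. This gives \(\E\exp\{\theta_0\bar H_n/(D+1)\}\le e^{Cn}\). By Jensen's inequality, \(\E e^{2\theta\bar H_n}\le e^{C\theta n}\) for all small \(\theta\), with \(C\) independent of \(\theta\). On \(\{T_0=0\}\) we have \(H_1\le\bar H_{T_1}\), and so
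\[
c_1\E e^{\theta H_1}\le\sum_{n\ge1}\bigl(\E e^{2\theta\bar H_n}\bigr)^{1/2}\Pr(T_1-T_0=n)^{1/2}.
\]
The series converges for small \(\theta\).
\end{proof}

The constant in Lemma~\ref{lem:finite} may grow exponentially with the horizon. For long horizons we instead couple the gamma variables maximally, so that errors do not propagate. Define
\[
\Psi_n=\sum_{t=1}^n\Gamma_t|W(t-1)|^{-1/2}+|W(n)|^{-1/2}\in(0,\infty].
\]
Multiplying the path by \(u\) multiplies \(\Psi_n\) by \(u^{-1/2}\).

\begin{Lemma}[long-horizon coupling]\label{lem:shadow}
There is a constant \(C_0\) with the following property. Let \(x\in\mathbb N_0^D\) and \(|x-W(0)|\le1\). Let \(\cG\) be generated by the whole path of \(W\) and by the coins of Lemma~\ref{lem:regen}, if these are used. On an enlarged space there is a count chain started from \(x\) such that, for every \(n\),
\[
\Pr\bigl\{|X(t)-W(t)|\le\tfrac12|W(t)|\text{ for }0\le t\le n\ \big|\ \cG\bigr\}\ge1-C_0\Psi_n.
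\]
In particular, the bound holds for any finite \(\cG\)-measurable time \(n\).
\end{Lemma}

\begin{proof}
\emph{Step 1 (construction).}
We use auxiliary variables that are independent of \(\cG\) and independent over time. They include the Poisson processes \(\Pi_t\) and copies \(\xi'_t\) of \(\xi_t\). Set \(N(t)=\Pi_t(\Theta_t)\), with \(\Theta_t\) chosen as follows, where \(\lambda=\lambda(t)\) and \(L=L(t)\). If \(L\le0\), put \(\Theta_t=\xi'_t\lambda\). If \(L>0\), accept \(\Theta_t=Y(t)\) with probability \(\min\{1,g_\lambda(Y(t))/g_L(Y(t))\}\), and otherwise draw \(\Theta_t\) from the density proportional to \((g_\lambda-g_L)_+\).

Given the past values of both chains, \(Y(t)\) has density \(g_L\) when \(L>0\). Thus \(\Theta_t\) has conditional density \(g_\lambda\) in both cases, and \(X\) is a count chain.

\emph{Step 2 (errors at good steps).}
Call step \(t\) \emph{good} if \(L(t)>0\) and \(Y(t)\) is accepted, or if \(L(t)\le0\) and \(\tilde L(t)\le0\). At a good step,
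\[
|N(t)-Y(t)|\le\zeta_t:=|\Pi_t\{Y(t)\}-Y(t)|+\Pi_t(c_h\xi'_t).
\]
Put \(\zeta_t=1\) for \(t\le0\), and \(\Delta_t=\zeta_t+\dots+\zeta_{t-D+1}\). Taking \(C_0\ge1\), we may work on \(\{\Psi_n\le1\}\), where \(|W(t)|\ge1\) for \(0\le t\le n\) and \(L(t)\ne0\) for \(1\le t\le n\). Since \(\E(\zeta_t\mid\cG)\le Y(t)^{1/2}+c_h\) for \(t\ge1\),
\begin{equation}\label{eq:Delta}
\E(\Delta_t\mid\cG)\le C|W(t)|^{1/2},\qquad 0\le t\le n.
\end{equation}

\emph{Step 3 (the first bad step).}
Let \(\chi_t=(c_h+F\Delta_{t-1})/|L(t)|\). If all steps before \(t\) are good, then both \(|\tilde L(t)-L|\) and \(|\lambda-L_+|\) are at most \(\chi_t|L|\). Suppose also that \(\chi_t\le1/2\). If \(L<0\), step \(t\) is good. If \(L>0\), the rejection probability is at most
\[
\Bigl\{\log\frac{g_L(Y(t))}{g_\lambda(Y(t))}\Bigr\}_+
=\kappa\Bigl\{\log\frac\lambda L+\xi_t\Bigl(\frac L\lambda-1\Bigr)\Bigr\}_+\le2\kappa(1+\xi_t)\chi_t.
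\]
Using \(\mathbf 1\{\chi_t>1/2\}\le2\chi_t\) and~\eqref{eq:Delta}, the probability given \(\cG\) that \(t\) is the first bad step is at most \(C\Gamma_t|W(t-1)|^{-1/2}\).

If all steps up to \(n\) are good, then \(|X(t)-W(t)|\le\Delta_t\) for \(t\le n\). By~\eqref{eq:Delta}, \(\Pr\{\Delta_t>|W(t)|/2\mid\cG\}\le C|W(t)|^{-1/2}\). Summing these bounds over \(t\) proves the lemma.
\end{proof}

The last lemma handles the critical case. Its second part is a form of the recurrence of critical affine recursions \citep{babillot1997}, and we include a direct proof.

\begin{Lemma}[centered walks]\label{lem:walk}
Let \((Z_k,B_k)\) be i.i.d., with \(B_k>0\), \(\E Z_1=0\), \(\Pr(Z_1\ne0)>0\), and \(\E(e^{\theta|Z_1|}+B_1^\theta)<\infty\) for some \(\theta\in(0,1]\). Put
\[
S_k=Z_1+\dots+Z_k,\qquad \Sigma_k=\sum_{j=1}^ke^{-S_{j-1}}B_j,\qquad \sigma_a=\min\{k:S_k\le-a\}.
\]
Then (i) the variables \(e^{-a}\Sigma_{\sigma_a}\), \(a>0\), are tight; and (ii) \(\sum_k\Pr(\Sigma_k\le K)=\infty\) for some \(K\).
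\end{Lemma}

\begin{proof}
(i) The time \(\sigma_a\) is finite because the walk is centered and nondegenerate. By Jensen's inequality we can choose \(A\ge1\) with \(\beta:=\E\min(e^{-\theta Z_1},A)>1\). The function \(\varphi(z)=\min(e^{-\theta z},A)\) satisfies \(\E\varphi(z+Z_1)\ge\beta\varphi(z)\) for \(z>0\). Summing the expected increments of \(\varphi(a+S_k)\) up to \(\sigma_a\wedge n\) and letting \(n\to\infty\) gives
\[
(\beta-1)\,\E\sum_{k<\sigma_a}e^{-\theta(a+S_k)}\le A.
\]
Subadditivity of \(z\mapsto z^\theta\) now yields \(\E(e^{-a}\Sigma_{\sigma_a})^\theta\le A\,\E B_1^\theta/(\beta-1)\).

(ii) Consider the Markov chain \(Q_k=e^{-Z_k}Q_{k-1}+B_k\). From \(Q_0=0\), reversing the indices shows that \(Q_k\) has the law of \(\Sigma_k\). From any \(Q_0\ge0\), choose \(a>0\) with \(Q_0\le e^a\), and let \(\sigma\) be the first \(k\) with \(S_k\ge a\). Then
\[
Q_\sigma=e^{-S_\sigma}\Bigl(Q_0+\sum_{j\le\sigma}e^{S_j}B_j\Bigr)\le1+e^{-a}\sum_{j\le\sigma}e^{S_{j-1}}\,e^{Z_j}B_j.
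\]
Part (i), applied to \((-Z_k,e^{Z_k}B_k)\) with exponent \(\theta/2\), gives a \(K\) such that \(\Pr(Q_\sigma\le K)\ge1/2\) for every \(Q_0\). By L\'evy's zero--one law, \(Q_k\le K\) infinitely often almost surely, and the series diverges.
\end{proof}

\section*{Appendix C: Proofs of the classification and the moment criterion}

We use the following case of \citet[Theorem~15.0.1]{meyn2009}. Let \(Q\) be an irreducible aperiodic kernel on a countable set, and let \(V\ge1\) be finite. If \(QV\le\varrho V+C\mathbf 1_A\) for some \(\varrho<1\) and some finite set \(A\), then \(Q\) has a unique invariant law and is \(V\)-geometrically ergodic. Throughout, \(\tau=\min\{t\ge1:X(t)=\bz\}\).

\begin{proof}[Proof of Theorem~\ref{thm:moment}(i)]
Lemma~\ref{lem:finite} implies that, for fixed \(n\) and \(p>0\),
\begin{equation}\label{eq:momlimit}
u^{-p}\,\E_{\lfloor uy\rfloor}|X(n)|^p\longrightarrow\E_y|W(n)|^p\qquad(u\to\infty),
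\end{equation}
uniformly in \(|y|=1\). For \(p\ge1\) this follows from Minkowski's inequality, and for \(p<1\) from \(|z^p-z'^p|\le|z-z'|^p\).

If \(\rho(p)<1\), choose \(n\) with \(M_n(p)<1\). By~\eqref{eq:momlimit}, \(P^n\) satisfies the drift condition above with \(V=V_p\). Its unique invariant law \(\pi\) is invariant for \(P\), because \(\pi P\) is also invariant for \(P^n\). Since \(PV_p\le CV_p\), the bound~\eqref{eq:geo} extends from multiples of \(n\) to all times.

Conversely, \eqref{eq:geo} gives \(\E_x|X(n)|^p\le\pi(V_p)+C\varrho^{\,n}V_p(x)\). By~\eqref{eq:momlimit}, \(M_n(p)\le C\varrho^{\,n}\), and so \(\rho(p)<1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Step 1 (the exponent).}
If \(f\) is quenching, Lemma~\ref{lem:quench} shows that the limit chain dies almost surely, so \(\gamma=-\infty\). Otherwise, use Lemma~\ref{lem:regen} and put
\[
Z_k=\tfrac12\log\frac{Y(T_k)}{Y(T_{k-1})},\qquad B_k=e^{3H_k},
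\]
with \(S_k\) and \(\Sigma_k\) defined as in Lemma~\ref{lem:walk}. From \(\be\), the time \(T_0\) is finite. Since \(|Z_k|\le H_k\) and \(H_k/k\to0\) almost surely, the strong law and Lemma~\ref{lem:regen}(iii) give
\[
\frac1t\log|W(t)|\longrightarrow\gamma=\frac{2\,\E Z_1}{\E(T_1-T_0)}\in\mathbb R.
\]
The same bounds show that, if \(W(0)\in G\), \(Y(0)=u>0\) and \(T_0=0\), then
\begin{equation}\label{eq:Psi}
\Psi_{T_k}\le2u^{-1/2}\Sigma_k,\qquad k\ge1.
\end{equation}

\emph{Step 2 (uniform ergodicity).}
If \(f\) is quenching, Lemma~\ref{lem:quench} gives Doeblin's condition \(P^{n_0}(x,\bz)\ge c\) for all \(x\), and hence uniform ergodicity. If \(f\) is not quenching, then \(W(n)\ne\bz\) almost surely from \(\be\). Lemma~\ref{lem:finite} then gives \(P^n(u\be,\bz)\to0\) as \(u\to\infty\), for each \(n\). Uniform ergodicity would give \(\inf_xP^n(x,\bz)\ge\pi(\bz)/2>0\) for large \(n\), so it fails. This proves (i).

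\emph{Step 3 (negative exponent).}
We claim that for some \(g>0\),
\begin{equation}\label{eq:decay}
\sup_{|y|=1}\Pr\nolimits_y\{|W(n)|>e^{-gn}\}\longrightarrow0.
\end{equation}
For quenching \(f\) this follows from Lemma~\ref{lem:quench}. Otherwise take \(g=|\gamma|/2\). By Lemma~\ref{lem:regen}(i) and \(|W(t)|\le\Lambda_1\cdots\Lambda_t\), the following holds for large \(K\) with probability close to one, uniformly in \(y\): either the chain dies by time \(K\), or \(T_0\le K\) and \(Y(T_0)\le K\). The normalized path after \(T_0\) has a fixed law and growth rate \(\gamma\), so~\eqref{eq:decay} follows.

Put \(U_n=\max\{\log|W(n)|,-gn\}\). Then
\[
0\le U_n+gn\le\Bigl(gn+\sum_{t\le n}\log\Lambda_t\Bigr)\mathbf 1\{|W(n)|>e^{-gn}\}.
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:decay}, \(\E_yU_n\le-gn+o(n)\) uniformly in \(|y|=1\). Fix \(n\) with \(\E_yU_n\le-1\) for all such \(y\). The exponential moments of \(|U_n|\) are bounded uniformly in \(y\), so \(M_n(p)\le\sup_y\E_ye^{pU_n}\le1-p+Cp^2\) for \(p\le1\). Thus \(\rho(p)<1\) for small \(p\), and Theorem~\ref{thm:moment}(i) gives (ii).

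\emph{Step 4 (zero exponent: recurrence).}
Each positive value \(Y(t)\), \(t\ge1\), has a conditional density given the past, so it almost surely differs from all earlier values. Hence \(Z_1\ne0\) almost surely, and Lemma~\ref{lem:walk} applies.

Let \(v\) be a large level, and start both chains from a count window \(x\in G\) with \(x_1=u>v\). Put \(a=\frac12\log(u/v)\) and \(k=\sigma_a\). On \(\{T_0=0\}\) we have \(|W(T_k)|\le v\), and~\eqref{eq:Psi} gives \(\Psi_{T_k}\le2v^{-1/2}e^{-a}\Sigma_{\sigma_a}\). By Lemma~\ref{lem:walk}(i), we can fix \(v\) so that, given \(T_0=0\), the event \(C_0\Psi_{T_k}\le1/2\) has probability at least \(1/2\) for every \(u>v\). Lemma~\ref{lem:shadow} shows that \(X\) visits \(\{|x|\le2v\}\) with probability at least \(c_1/4\).

Windows in \(G\) with \(x_1\le v\) already belong to this finite set. Together with Lemma~\ref{lem:reset}, this gives \(\inf_x\Pr_x(\tau<\infty)>0\). By L\'evy's zero--one law, \(\bz\) is visited infinitely often almost surely.

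\emph{Step 5 (zero exponent: no stationary law).}
Take \(K\) from Lemma~\ref{lem:walk}(ii) and an integer \(u\) with \(2C_0Ku^{-1/2}\le1/2\). Start both chains from \(u\be\). On the event in Lemma~\ref{lem:shadow}, \(X\) avoids \(\bz\) because \(W\) does. Since \(T_k\ge k\), \eqref{eq:Psi} gives
\[
\Pr\nolimits_{u\be}(\tau>k)\ge\tfrac12c_1\Pr(\Sigma_k\le K).
\]
Summing over \(k\) gives \(\E_{u\be}\tau=\infty\). An irreducible positive recurrent chain has finite mean hitting times between all states, so (iii) follows.

\emph{Step 6 (positive exponent).}
Now \(\E Z_1>0\) and \(\log B_k=o(k)\), so \(\Sigma_\infty<\infty\) almost surely. Choose \(K\) with \(\Pr(\Sigma_\infty\le K)\ge1/2\), and choose \(u\) as in Step~5. The last display still holds, and it gives \(\Pr_{u\be}(\tau=\infty)\ge c_1/4\). Irreducibility yields (iv).

\emph{Step 7 (large kernels).}
If \(f\) is not quenching, neither is \(\mu f\). The limit chain for \(\mu f\), started from \(\be\), therefore has a positive value among any \(D\) consecutive times. For \(\mu F\ge1\), inequality~\eqref{eq:step} gives
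\[
\log|W(n)|\ge\lfloor n/D\rfloor\log(\mu F)-\sum_{t\le n}\log\Gamma_t.
\]
By~\eqref{eq:Gamma}, \(\E\log\Gamma_t\le C\) with \(C\) independent of \(\mu\) and \(t\). Fatou's lemma shows that the exponent of \(\mu f\) is at least \(D^{-1}\log(\mu F)-C\). This is positive for large \(\mu\), and (v) follows from (iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seasonal}]
Inequality~\eqref{eq:envelope} holds with \(|b|\) replaced by \(\sup_t|b(t)|\). Lemmas~\ref{lem:finite}--\ref{lem:quench} use no other property of the baseline, so \(\Pr\{X(t+n_0)=\bz\mid X(t)=x\}\ge c\) for all \(t\) and \(x\). Each stretch of \(n_0\) steps therefore contracts total variation distance by the factor \(1-c\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}(ii)]
Sufficiency follows from part (i). For necessity, suppose that a stationary law \(\pi\) exists and that \(\rho(p)\ge1\).

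\emph{Step 1 (the critical order).}
By Theorem~\ref{thm:class} and part (i), the set \(\{p'>0:\rho(p')<1\}\) is nonempty. By Jensen's inequality it is an interval with left endpoint \(0\). It is open, because each \(M_n\) is finite and convex, and hence continuous. So it equals \((0,\alpha)\) for some \(\alpha\le p\), and it suffices to prove \(\E_\pi|X(0)|^\alpha=\infty\).

Write \(M_n=M_n(\alpha)\). Since \(\rho(\alpha)\ge1\), every \(M_n\) is at least one. There is a constant \(A\) such that
\begin{equation}\label{eq:record}
\max_{k\le n}M_k\le AM_n
\end{equation}
for infinitely many \(n\). Indeed, take \(A=\sup_kM_k\) if the sequence is bounded, and use its record times otherwise. Fix such an \(n>D\), and start the limit chain from a window of norm one for which \(\E|W(n)|^\alpha\ge M_n/2\). No constant below depends on \(n\).

\emph{Step 2 (paths that carry the moment).}
Let \(\theta=\min(\alpha,\theta_0/2)\) and \(p'=\alpha-\theta/2\), so that \(\sum_kM_k(p')<\infty\). Put
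\[
\Psi'=\sum_{t=D+1}^n\Gamma_t|W(t-1)|^{-1/2}+|W(n)|^{-1/2},
\]
and interpret \(0\cdot\infty\) as \(0\). For \(D<t\le n\) we have
\[
|W(t)|^\alpha|W(t-1)|^{-\theta/2}\le(\Lambda_{t-D}\cdots\Lambda_t)^\alpha\,|W(t-D-1)|^{p'}.
\]
Condition first on \(\cF_t\) and then on \(\cF_{t-D-1}\). By~\eqref{eq:Gamma} and the Cauchy--Schwarz inequality,
\[
\E\bigl\{|W(n)|^\alpha\,\Gamma_t^\theta\,|W(t-1)|^{-\theta/2}\bigr\}\le C\,M_{n-t}\,M_{t-D-1}(p').
\]
The last term of \(\Psi'\) contributes at most \(M_n(p')\). Summing and using~\eqref{eq:record}, we obtain \(\E\{|W(n)|^\alpha(\Psi')^\theta\}\le CM_n\). Similarly, \(\E\{|W(n)|^\alpha|W(D)|\}\le M_{n-D}M_D(\alpha+1)\le CM_n\). Hence, for a large constant \(K\),
\[
\E\bigl\{|W(n)|^\alpha;\ \Psi'\le K,\ |W(D)|\le K\bigr\}\ge M_n/4\ge1/4.
\]

\emph{Step 3 (transfer to the counts).}
Fix \(u\) with \(C_0Ku^{-1/2}\le1/2\). Conditionally on \(W(D)\), apply Lemma~\ref{lem:shadow} to the path \(uW(D+\cdot)\) and the count window \(\lfloor uW(D)\rfloor\). With \(k=n-D\), this gives
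\[
\max_{|x|\le uK}\E_x\bigl\{|X(k)|^\alpha;\ \tau>k\bigr\}\ge\tfrac18(u/2)^\alpha.
\]
The law \(\pi\) charges each of the finitely many windows in this maximum. So \(\E_\pi\{|X(k)|^\alpha;\tau>k\}\) is bounded away from zero for infinitely many \(k\). If \(\E_\pi|X(0)|^\alpha\) were finite, the identically distributed variables \(|X(k)|^\alpha\) would be uniformly integrable. As \(\Pr_\pi(\tau>k)\to0\), these expectations would then tend to zero, a contradiction.
\end{proof}

\end{document}
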